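# How Sparse Can a Convexifying Correction Be? Sharp Rank–Support Trade-offs for Planar and Minor-Free Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-of-convex (DC) algorithms for quadratic programs can convexify the Hessian by adding sparse rank-one terms. We determine how many terms with at most $s$ nonzeros per vector are needed to make a Hessian positive definite, when its graph is planar or excludes a fixed minor. Let $n$ be the order and $r$ the number of nonpositive eigenvalues. If the off-diagonal entries are nonpositive, the worst-case number has order $r+(r/s)\log(1+n/r)$. For arbitrary signs it has order $r+\sqrt{rn\min\{r,s\}}/s$. The constants depend only on the excluded minor, and planar matrices attain both orders. In the first case, $O(r)$ vectors of logarithmic support therefore suffice, with no assumption on degrees, entry sizes or spectral gaps. For $s=1$, and with any positive scalar safeguard, such a correction is obtained from polynomially many exact semidefinite solves and a greedy selection. There are planar Hessians that one vector of logarithmic support convexifies, although no vector with at most $n/2$ nonzeros has negative curvature.

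**Keywords:** nonconvex quadratic programming; DC programming; sparse low-rank correction; Z-matrices; excluded minors; Green functions

**Mathematics Subject Classification:** 90C20, 90C26, 05C50, 15B48

## 1 Introduction

Let a quadratic function with a sparse indefinite Hessian $Q\in\mathbb R^{n\times n}$ be minimized over a polyhedron. The interior-point DC method LazyIPDCA of Akoa [2] builds its convex models from the metric

$$M=H+\rho I,\qquad H=\sum_{j=1}^k\beta_ja_ja_j^\top,\qquad \beta_j>0. \tag{1}$$

Each vector $a_j$, called an *atom*, becomes a border column of the Karush–Kuhn–Tucker (KKT) matrix. The method caps both the number of atoms and the support of each one.

Without the scalar term, the number of atoms must be at least the number of negative eigenvalues [2, Section 2.3]. That bound ignores the support cap, and the eigenvectors that attain it are usually dense. This leaves a basic question about (1): *how many atoms are needed when each may have only $s$ nonzeros?*

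Sparsity of $Q$ does not by itself help. A bounded-degree Hessian with one negative eigenvalue can need a border with $\Omega(n)$ nonzeros (Section 6). We answer the question for Hessians whose graph excludes a fixed minor. The answer depends on whether $Q$ is a *Z-matrix*, meaning that its off-diagonal entries are nonpositive. Five-point discretizations of planar diffusion–reaction operators are of this type, whatever their coefficients.

There are three contributions. First, for minor-free Z-matrices with $r$ nonpositive eigenvalues, the worst-case number of atoms has order $r+(r/s)\log(1+n/r)$ (Theorem 2). Second, for minor-free matrices of arbitrary signs it has order $r+\sqrt{rn\min\{r,s\}}/s$ (Theorem 3). Third, in the Z-matrix case with a scalar safeguard, a log-determinant iteration finds coordinate atoms in the worst-case optimal quantity (Proposition 1).

**Table 1:** Worst-case orders for planar Hessians.

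| Quantity | Z-matrices | Arbitrary signs |
|---|---|---|
| Number of coordinate atoms ($s=1$) | $r\log(1+n/r)$ | $\sqrt{rn}$ |
| Support cap at which $O(r)$ atoms suffice | $\log(1+n/r)$ | $\min\{\sqrt n,\,n/r\}$ |

### 1.1 Relation to sparse convexification and spectral graph theory

Sparsity-preserving convexifications have been built from Cholesky-type elimination [16] and from the block structure of optimal control problems [21]. Elimination combined with separator theorems [3] gives $r$ atoms of support $O(\sqrt n)$ on minor-free graphs (Lemma 7). This is the best earlier bound known to us. For Z-matrices, Theorem 2 makes the support logarithmic at the price of a constant factor in the number of atoms.

For $s=1$ and a shifted Laplacian, the problem is to ground vertices so that the smallest remaining eigenvalue exceeds a given level. Bounds for a given grounded set appear in [17], and choosing the best set is NP-hard [22]. Cauchy interlacing shows that $r$ grounded vertices cannot lift that eigenvalue above $\lambda_{r+1}$. Corollary 1 gives a converse on minor-free graphs.

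Upper bounds on Laplacian eigenvalues of planar and minor-free graphs are proved in [5, 11, 13, 20]. We need an upper bound on a Green function with arbitrary conductances instead. Our routing and intersection lemmas adapt the flow method of [5, 11]. The new steps are the way these lemmas are combined with an exponential partition of unity, and a potential that converts the resulting estimate into exact convexification. Other borrowed tools are credited where they are used.

Section 2 fixes the model, and Section 3 proves the Green function estimate. Sections 4 and 5 treat Z-matrices and arbitrary signs. Sections 6 and 7 discuss limitations and conclude.

## 2 Sparse convexification model

### 2.1 Atoms and their kernels

Let $Q$ be a real symmetric matrix indexed by a set $V$. Its graph has an edge $uv$ whenever $u\ne v$ and $Q_{uv}\neq0$. Let $r(Q)$ be its number of nonpositive eigenvalues. A vector is *$s$-sparse* if it has at most $s$ nonzeros. Define

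$$k_s(Q):=\min\Big\{k:\ Q+\sum_{j=1}^k\beta_ja_ja_j^\top\succ0\ \text{ for some } s\text{-sparse } a_j \text{ and } \beta_j>0\Big\}.$$

A scalar safeguard $\rho$ and a convexity margin $\mu$ are covered by applying this definition to $Q+(\rho-\mu)I$, which has the same off-diagonal entries.

**Lemma 1 (Kernel formulation).** *The number $k_s(Q)$ is the least number of $s$-sparse vectors on whose common orthogonal complement $Q$ is positive definite. Moreover,*

$$k_s(Q)\ge r(Q),\qquad k_s(Q)\le\lceil s'/s\rceil\,k_{s'}(Q)\quad\text{for all }s,s'\ge1. \tag{2}$$

*Proof.* Finsler's lemma says that, for $A\succeq0$, the matrix $Q+\beta A$ is positive definite for large $\beta$ exactly when $Q$ is positive definite on $\ker A$. This gives the first claim. A subspace on which $Q$ is positive definite has codimension at least $r(Q)$. Finally, splitting an $s'$-sparse atom into $\lceil s'/s\rceil$ pieces can only shrink the common orthogonal complement. □

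Thus $k_1(Q)$ is the least size of a set $S$ for which the principal submatrix $Q[V\setminus S]$ is positive definite. On direct sums, $k_1$ is additive and $k_s$ is subadditive.

Fix $h\ge5$. For $1\le r\le n$, let $\mathcal Q_h(n,r)$ be the set of symmetric matrices of order at most $n$ with $r(Q)\le r$ whose graph has no $K_h$ minor. Let $\mathcal Z_h(n,r)$ consist of the Z-matrices in this set. Planar graphs have no $K_5$ minor.

### 2.2 Graph-theoretic tools

We use three published results.

**(G1) Padded partitions** [12], [1, Theorem 3]. There is $\delta=\delta_h\in(0,1]$ with the following property. Give a $K_h$-minor-free graph nonnegative edge lengths, and let $\Delta>0$. Then its vertices have a random partition into parts of diameter at most $\Delta$ in the shortest-path distance, such that each vertex is *padded* with probability at least $1/2$. A vertex is padded if its part contains the ball of radius $\delta\Delta$ around it. Edges of length zero are handled by contraction.

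**(G2) Subdivisions** [7]. There is a positive integer $d=d_h$ such that every $N$-vertex graph with more than $dN$ edges contains a subdivision of $K_{h^2}$.

**(G3) Separators** [3, 15]. An $n$-vertex $K_h$-minor-free graph has treewidth $O_h(\sqrt n)$. For every $p\ge1$, recursive separation removes $O_h(n/\sqrt p)$ vertices and leaves components of order at most $p$.

**Notation.** Logarithms are natural. Unit vectors are $\mathbf e_v$ and the all-ones vector is $\mathbf 1$. For an edge $e=uv$, put $|\nabla_ef|=|f(u)-f(v)|$. The symbol $\asymp_h$ denotes equality up to positive factors depending only on $h$. We fix

$$J_0:=128/\delta^2,\qquad \Lambda:=2^{15}d^2J_0.$$

We use repeatedly that a positive definite Z-matrix has an entrywise nonnegative inverse.

## 3 Green functions of minor-free networks

**Assumption 1.** *The matrix $L$ is the Laplacian of a connected $K_h$-minor-free graph with $n$ vertices and conductances $c_e>0$. The vector $\pi\ge0$ has total mass $m>0$, and $\Pi=\operatorname{Diag}(\pi)$. The matrix $L-\Pi$ has at most $r$ negative eigenvalues, where $r\ge1$ is an integer.*

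Write

$$\mathcal E(f)=f^\top Lf=\sum_ec_e|\nabla_ef|^2,\qquad g=(L+\Pi)^{-1},\qquad g_v=g\,\mathbf e_v.$$

Since $(L+\Pi)\mathbf 1=\pi$, we have $\pi^\top g_v=1$. Dividing $L$ and $\pi$ by $m$ preserves Assumption 1, so Lemmas 2–4 take $m=1$. Paths are simple and oriented, and may consist of one vertex. Two paths *meet* if they share a vertex.

### 3.1 Routing with bounded energy

Call a probability measure $\mu$ on $V\times V$ *admissible* if, for all $x,y$,

$$\mu(x,y)\le32r\,\pi_x\pi_y,\qquad \sum_{y'}\mu(x,y')\le4\pi_x. \tag{3}$$

**Lemma 2 (Routing).** *There is a random path $\gamma$ whose endpoint law is admissible and whose edge probabilities $\theta_e=\Pr(e\in\gamma)$ satisfy $\sum_e\theta_e^2/c_e\le J_0$.*

*Proof.* The path laws with admissible endpoints form a polytope, which is nonempty because $\pi\otimes\pi$ is admissible. Minimize $J=\sum_e\theta_e^2/c_e$ over it, and assume $J>0$. Give edge $e$ the length $\ell_e=\theta_e/c_e$, so that $\sum_ec_e\ell_e^2=J$. First-order optimality, tested against shortest-path routing, gives

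$$\sum_{x,y}\mu(x,y)\operatorname{dist}(x,y)\ge J\qquad\text{for every admissible }\mu. \tag{4}$$

Apply (G1) with $\Delta=J/2$, and fix a partition whose padded vertices have $\pi$-mass at least $1/2$. Call a part $P$ *heavy* if $\pi(P)\ge1/(8r)$, and *light* otherwise. Suppose the heavy parts had total mass $a\ge1/4$. Then the measure $\mu(x,y)=\pi_x\pi_y/(a\pi(P))$, on pairs in a common heavy part $P$, would be admissible and would violate (4). Hence the padded vertices in light parts have mass greater than $1/4$.

For a light part $P$ with nonempty padded set $P^\circ$, define

$$f_P(x)=\Big(1-\frac{\operatorname{dist}(x,P^\circ)}{\delta\Delta}\Big)_+ .$$

This function is supported in $P$, so at most two such functions vary along any edge. Therefore

$$\sum_P\mathcal E(f_P)\le\frac{2J}{(\delta\Delta)^2}=\frac8{\delta^2J},\qquad \mathcal E\Big(\sum_P\alpha_Pf_P\Big)\le2\sum_P\alpha_P^2\,\mathcal E(f_P).$$

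By the second inequality, $L-\Pi$ is negative definite on the span of those $f_P$ with $2\mathcal E(f_P)<\pi(P^\circ)$. There are thus at most $r$ such parts, and their total mass is below $1/8$. The other light parts carry padded mass at least $1/8$. Hence $1/8\le2\sum_P\mathcal E(f_P)\le16/(\delta^2J)$. □

### 3.2 Intersections of random paths

The next lemma is a form of the crossing inequality used in [5, 11]. The passage from subdivisions to minors is as in [14].

**Lemma 3 (Intersections).** *Let $K$ be a positive integer. Let $\nu$ be a measure on paths, of total mass at least $1/2$, whose endpoint measure is at most $K\,\pi\otimes\pi$. Then*

$$\chi:=(\nu\otimes\nu)\{(\gamma,\gamma'):\gamma\text{ meets }\gamma'\}\ge\frac1{72d^2K}.$$

*Proof.* Suppose first that each vertex $i$ of a graph $\mathcal H$ is mapped to some $x_i\in V$, and each edge $ij$ to a path between $x_i$ and $x_j$. Suppose also that edges without a common endpoint receive disjoint paths. We claim that $\mathcal H$ has at most $d|V(\mathcal H)|$ edges.

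Otherwise (G2) gives a subdivision of $K_{h^2}$ in $\mathcal H$. Since $h^2=h+2\binom h2$, it contains a subdivision of $K_h$ in which every edge becomes a chain of at least three edges. Let $T_i$ be the union of the paths assigned to its edges at branch vertex $i$. Let $R_{ij}$ be the union of the paths assigned to the chain from $i$ to $j$, omitting the first and last edge. These subgraphs are connected. The $T_i$ are pairwise disjoint, as are the $R_{ij}$. Each $R_{ij}$ meets $T_i$ and $T_j$ and no other $T_l$. Shortest $T_i$–$T_j$ paths inside the $R_{ij}$ now give a $K_h$ minor, a contradiction.

Set $N=8dK+1$ and sample $x_1,\dots,x_N$ independently from $\pi$. For each $i<j$, independently given the sample, choose each path $\gamma$ from $x_i$ to $x_j$ with probability $\nu(\gamma)/(K\pi_{x_i}\pi_{x_j})$. With the remaining probability, choose no path. Make $ij$ an edge when a path is chosen.

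Unconditionally, the pair $ij$ receives $\gamma$ with probability $\nu(\gamma)/K$, and disjoint pairs are independent. Put $N_1=\binom N2/K=4dN$. The expected number of edges is at least $N_1/2$. The expected number of pairs of disjoint edges whose paths meet is at most $N_1^2\chi/2$. Delete one edge from each such pair and apply the claim. This gives

$$N_1/2-N_1^2\chi/2\le dN=N_1/4,$$

so $\chi\ge1/(8dN)\ge1/(72d^2K)$. □

### 3.3 An exponential partition of unity

The following fact belongs to the theory of entrywise functions of inverse M-matrices [9]. We include the short proof.

**Lemma 4 (Equilibrium weights).** *Let $b>0$ and $\varphi(t)=\exp(t/b)-1$. There is $w\ge0$ such that*

$$\sum_vw_v\,\varphi(g_v(u))=1\qquad\text{for every }u\in V. \tag{5}$$

*Proof.* The matrix $F_{uv}=\varphi(g_{uv})$ is symmetric and nonnegative, with positive diagonal. Hence $\frac12w^\top Fw-\mathbf 1^\top w$ has a minimizer over $w\ge0$. The vector $z=Fw$ satisfies $z\ge\mathbf 1$, with equality on the nonempty support of $w$.

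If $u\ne v$, then $g_v(u)=\sum_{u'}p_{uu'}g_v(u')$, where $p_{uu'}=c_{uu'}/(L_{uu}+\pi_u)$ for the neighbors $u'$ of $u$. These coefficients sum to at most one. Convexity and $\varphi(0)=0$ give $z_u\le\sum_{u'}p_{uu'}z_{u'}$ whenever $w_u=0$. If $\max z>1$, every neighbor of a maximizer is therefore a maximizer. By connectivity $z$ is then constant, contradicting $z=1$ on the support of $w$. □

**Theorem 1 (Green function estimate).** *Under Assumption 1, there is a probability vector $\bar w$ such that*

$$m\sum_v\bar w_v\,g_{vv}\le\Lambda r\log(1+n/r),\qquad m\sum_v\bar w_v\,(g\Pi g)_{vv}\le2\Lambda^2r. \tag{6}$$

*Proof.* Both left sides are unchanged by the normalization $m=1$. Take $b=\Lambda r$ in Lemma 4, and put $W=\sum_vw_v$ and $\bar w=w/W$.

It suffices to prove $W\ge r$. Indeed, (5) gives $g_{vv}\le b\log(1+1/w_v)$ when $w_v>0$, so Jensen's inequality yields $\sum_v\bar w_vg_{vv}\le b\log(1+n/W)$. Also $\varphi(t)\ge t^2/(2b^2)$ for $t\ge0$, so averaging (5) against $\pi$ yields $\sum_v\bar w_v(g\Pi g)_{vv}\le2b^2/W$.

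Suppose that $W<r$, and let $\gamma$ be the path of Lemma 2. We will contradict Lemma 3.

*Step 1: discarding some paths.* Let $\psi=gw$. From $\varphi(t)\ge t/b$ and (5) we get $\psi\le b$. Hence $\mathcal E(\psi)\le w^\top\psi\le br$, while $\pi^\top\psi=W\le r$. Bound $\psi$ along a path by its initial value plus its variation. By (3) and Cauchy–Schwarz,

$$\mathbb E\max_{u\in\gamma}\psi(u)\le4r+\sum_e\theta_e|\nabla_e\psi|\le4r+\sqrt{J_0br}\le b/16.$$

Let $\nu$ be the law of $\gamma$ restricted to paths on which $\psi\le b/8$. Its mass is at least $1/2$. Lemma 3 with $K=32r$ gives

$$\chi\ge\frac1{2304\,d^2r}. \tag{7}$$

*Step 2: covering by level sets.* Define a measure $\omega$ on pairs $(v,t)\in V\times(2b,\infty)$ by $d\omega=w_v\varphi'(t)\,dt$. If $\psi(u)\le b/8$, then (5) and convexity give

$$\omega\{(v,t):g_v(u)\ge t\}=1-\sum_vw_v\,\varphi(\min\{g_v(u),2b\})\ge1-\frac{\varphi(2b)}{2b}\psi(u)\ge\frac12. \tag{8}$$

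For any vertices $u,u'$ and $\lambda\in[0,1]$, put $z_v=\lambda g_v(u)+(1-\lambda)g_v(u')$. Again by (5) and convexity,

$$\omega\{(v,t):z_v>t-b\}\le\sum_vw_v\big(\varphi(z_v+b)-\varphi(b)\big)=\exp(1)\sum_vw_v\varphi(z_v)\le3. \tag{9}$$

Let $\zeta(v,t)$ be the probability that $\gamma$ visits $\{g_v\ge t\}$. If two paths in the support of $\nu$ meet, then by (8) the level sets visited by both have $\omega$-measure at least $1/2$. Integrating over $\nu\otimes\nu$ gives

$$\chi\le2\int\zeta^2\,d\omega. \tag{10}$$

*Step 3: visiting a level set.* Fix $(v,t)$ and let $f=\min\{(g_v-t+b)_+,\,b\}$. A path that visits $\{g_v\ge t\}$ either starts in $\{g_v>t-b\}$ or accumulates variation at least $b$ in $f$. Thus $\zeta\le\zeta_1+\zeta_2$, where

$$\zeta_1=4\,\pi\{g_v>t-b\},\qquad \zeta_2=\frac1b\sum_e\theta_e|\nabla_ef|.$$

Since $\pi^\top g_v=1$ and $t-b>b$, we have $\zeta_1\le4/b$. By (9), $\int\zeta_1\,d\omega\le12$. Hence $\int\zeta_1^2\,d\omega\le48/b$.

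Let $\alpha_e=\alpha_e(v,t)$ be the fraction of edge $e$ on which the linear interpolation of $g_v$ lies in $(t-b,t)$. Then $|\nabla_ef|=\alpha_e|\nabla_eg_v|$, and $f$ is a nondecreasing function of $g_v$. Therefore

$$\sum_ec_e\alpha_e|\nabla_eg_v|^2=f^\top Lg_v\le f^\top(L+\Pi)g_v=f(v)\le b.$$

Cauchy–Schwarz gives $\zeta_2^2\le b^{-1}\sum_e\alpha_e\theta_e^2/c_e$. By (9), $\int\alpha_e\,d\omega\le3$ for every edge. Hence $\int\zeta_2^2\,d\omega\le3J_0/b$.

Substituting in (10) and using $J_0\ge128$,

$$\chi\le\frac{4(48+3J_0)}b\le\frac{14J_0}{\Lambda r}=\frac{14}{2^{15}d^2r}<\frac1{2304\,d^2r}.$$

This contradicts (7). □

## 4 Hessians with nonpositive off-diagonal entries

### 4.1 Critical diagonal corrections

Let $Q$ be a Z-matrix with a connected graph and at least one negative eigenvalue. Define

$$\mathcal D=\{D\text{ diagonal}:\ D\succeq0,\ Q+D\succeq0\},$$

and write $\partial_v$ for differentiation with respect to $D_{vv}$.

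**Lemma 5 (Ground-state scaling).** *Let $D$ minimize over $\mathcal D$ a function $\Psi$ that is continuously differentiable near $D$, with all $\partial_v\Psi(D)>0$. Then there is a positive diagonal matrix $Y=\operatorname{Diag}(y)$ such that $L=Y(Q+D)Y$ is a weighted Laplacian on the graph of $Q$. With $\Pi=YDY$ and $m=\operatorname{tr}\Pi$, it satisfies*

$$\partial_v\Psi(D)\ge y_v^2\quad(v\in V),\qquad m=\sum_vD_{vv}\,\partial_v\Psi(D)>0. \tag{11}$$

*Proof.* We have $D\ne0$. The matrix $Q+D$ is singular, since otherwise a positive entry of $D$ could be lowered. By Perron–Frobenius, its smallest eigenvalue is simple and has a positive unit eigenvector $z$. That eigenvalue is differentiable, with partial derivatives $z_v^2$.

Suppose $D_{uu}>0$ and $\partial_v\Psi/z_v^2<\partial_u\Psi/z_u^2$. Lower $D_{uu}$ at rate $1/z_u^2$ and raise $D_{vv}$ at rate $(1+\varepsilon)/z_v^2$. For small $\varepsilon>0$, this increases the smallest eigenvalue and decreases $\Psi$ to first order, a contradiction.

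Hence $\partial_v\Psi/z_v^2$ attains its minimum at every point of the support of $D$. Scale $z$ to a vector $y$ for which this minimum is one. This gives (11). Finally, $L\mathbf 1=0$ and $L_{uv}=y_uy_vQ_{uv}$ for $u\ne v$. □

Since $L-\Pi=YQY$, this matrix has the same inertia as $Q$.

### 4.2 Selecting atoms

The next lemma is a one-sided version of the barrier argument of Batson, Spielman and Srivastava [4].

**Lemma 6 (Greedy selection).** *Let $B\succ0$, let $H_0=\sum_ja_ja_j^\top$ be a finite sum, and let $t,\Phi>0$ with $\operatorname{tr}(H_0B^{-1})\le\Phi$. Then $B-tH_0$ is positive definite on the common orthogonal complement of at most $\lceil2t\Phi\rceil$ of the vectors $a_j$.*

*Proof.* We maintain a subspace $T$ and a number $\sigma$ such that $B-\sigma H_0$ is positive definite on $T$ and $\phi:=\operatorname{tr}(H_0R)\le\Phi$. Here

$$R=Z\big(Z^\top(B-\sigma H_0)Z\big)^{-1}Z^\top$$

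for a basis matrix $Z$ of $T$. Start with the whole space and $\sigma=0$. If $H_0$ vanishes on $T$, stop, since the conclusion holds.

The number $\phi$ is the sum of the generalized eigenvalues $\xi_i\in[0,\Phi]$ of $H_0$ relative to $B-\sigma H_0$ on $T$. Increase $\sigma$ by $\eta=1/(2\Phi)$. Definiteness is preserved, and the new eigenvalues are $\xi_i'=\xi_i/(1-\eta\xi_i)\le2\xi_i$. With primes marking the new quantities,

$$\phi'\le2\Phi,\qquad \phi'-\phi=\eta\sum_i\xi_i\xi_i'\le\eta\sum_i\xi_i'^2.$$

When $a_j^\top R'a_j>0$, replacing $T$ by $T\cap a_j^\perp$ subtracts $R'a_ja_j^\top R'/(a_j^\top R'a_j)$ from $R'$. It lowers $\phi'$ by $a_j^\top R'H_0R'a_j/(a_j^\top R'a_j)$. The average of these decrements, with weights $a_j^\top R'a_j/\phi'$, is

$$\frac{\operatorname{tr}\big((H_0R')^2\big)}{\phi'}\ge\eta\sum_i\xi_i'^2.$$

Choosing the largest decrement restores the invariant. After $\lceil2t\Phi\rceil$ steps, $\sigma\ge t$. □

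### 4.3 The rank–support trade-off

**Theorem 2 (Z-matrices).** *For all integers $1\le r\le n$ and $s\ge1$,*

$$\max_{Q\in\mathcal Z_h(n,r)}k_s(Q)\ \asymp_h\ r+\frac rs\log\Big(1+\frac nr\Big).$$

*The atoms can be taken entrywise nonnegative. The lower bound holds for matrices with planar graphs.*

*Proof of the upper bound.* The function $(n,r)\mapsto r\log(1+n/r)$ is concave, homogeneous of degree one, and increasing in each variable. Bounds for connected components therefore add up to the required bound. So let $Q_0$ be a Z-matrix of order $n$ with a connected $K_h$-minor-free graph and $r(Q_0)=r\ge1$. For small $\rho>0$, the matrix $Q=Q_0-\rho I$ has exactly $r$ negative eigenvalues.

*Step 1: a potential adapted to the support cap.* For $D\in\mathcal D$, set

$$B(D)=Q+\rho I+3D,\qquad \Psi(D)=\log\det B(D)-3\Big(1-\frac1s\Big)\operatorname{tr}\big(DB(D)^{-1}\big). \tag{12}$$

Since $B(D)\succeq\rho I+2D$, the trace is at most $n/2$ and $\Psi$ is coercive on the closed set $\mathcal D$. Let $D$ be a minimizer, and put $B=B(D)$. Differentiation gives

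$$\partial_v\Psi=\frac3s(B^{-1})_{vv}+9\Big(1-\frac1s\Big)(B^{-1}DB^{-1})_{vv}>0.$$

Apply Lemma 5. The resulting $L$ and $\Pi$ satisfy Assumption 1. In terms of

$$G:=(YBY)^{-1}=(L+2\Pi+\rho Y^2)^{-1},$$

the relations (11) become

$$1\le\frac3sG_{vv}+9\Big(1-\frac1s\Big)(G\Pi G)_{vv}\qquad(v\in V), \tag{13}$$

$$m=\frac3s\operatorname{tr}(\Pi G)+9\Big(1-\frac1s\Big)\operatorname{tr}\big((\Pi G)^2\big). \tag{14}$$

The identity $g-G=g(\Pi+\rho Y^2)G$ shows that $0\le G\le g$ entrywise. Multiply (13) by $m\bar w_v$, sum over $v$, and use Theorem 1:

$$m\le\frac{3\Lambda r}s\log\Big(1+\frac nr\Big)+18\Lambda^2r. \tag{15}$$

*Step 2: sparse candidates.* Put $P=2\Pi$ and $X=G^{1/2}PG^{1/2}$, so that $0\preceq X\preceq I$. Since $G^{-1}\mathbf 1\ge P\mathbf 1$, we have $GP\mathbf 1\le\mathbf 1$. Each vector $\bar a_v=PG\mathbf e_v$ is therefore nonnegative, with sum at most one.

We apply Maurey's sampling method [18]. Let $\hat a_v$ be the average of $s$ independent vectors, each equal to $\mathbf e_u$ with probability $\bar a_v(u)$ and to zero with the remaining probability. Define

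$$H_0=\sum_vP_{vv}\,\mathbb E[\hat a_v\hat a_v^\top]=\Big(1-\frac1s\Big)PGPGP+\frac1s\operatorname{Diag}(PGP\mathbf 1).$$

This is a finite sum of outer products of nonnegative $s$-sparse vectors. From $\mathbb E[\hat a_v\hat a_v^\top]\succeq\bar a_v\bar a_v^\top$ we get $G^{1/2}H_0G^{1/2}\succeq X^3$. From $\operatorname{Diag}(PGP\mathbf 1)\preceq P$, the inequality $X^3\preceq X^2$ and (14) we get

$$\operatorname{tr}(H_0G)\le\Big(1-\frac1s\Big)\operatorname{tr}X^2+\frac1s\operatorname{tr}X\le m.$$

*Step 3: selection.* We have $YQ_0Y=G^{-1}-\frac32P$. Also $4x^3-3x+1=(x+1)(2x-1)^2\ge0$ for $x\ge0$. Hence

$$2\,YQ_0Y=G^{-1/2}(2I-3X)G^{-1/2}\succeq G^{-1/2}(I-4X^3)G^{-1/2}\succeq G^{-1}-4H_0.$$

By Lemma 6, $YQ_0Y$ is positive definite on the common orthogonal complement of at most $\lceil8m\rceil$ candidates $a_j$. The vectors $Y^{-1}a_j$ do the same for $Q_0$, and have the same supports and signs. Lemma 1 and (15) finish the proof. □

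*Proof of the lower bound.* The matrix $-I_r$ needs $r$ atoms, which settles the case of bounded $n/r$. Otherwise put $N=\lfloor\sqrt{n/r}\rfloor$ and let $L$ be the unit Laplacian of the $N\times N$ grid. Its second eigenvalue is $4\sin^2(\pi/2N)\ge4/N^2$. Thus $Q=L-2N^{-2}I$ has $r(Q)=1$.

We use the classical logarithmic cutoff for small holes [19]. For a nonempty vertex set $S$, put $R=\lfloor\sqrt N\rfloor$ and

$$f_x(u)=\min\Big\{1,\frac{\log(1+\|u-x\|_\infty)}{\log(1+R)}\Big\},\qquad f=\min_{x\in S}f_x.$$

At most $4(2i+1)$ edges join the $\ell_\infty$-spheres of radii $i$ and $i+1$ around $x$. Along each, $f_x$ changes by at most $1/((i+1)\log(1+R))$. Summing over $i<R$ gives $\mathcal E(f_x)\le C/\log N$ for an absolute constant $C$. Hence $\mathcal E(f)\le C|S|/\log N$.

The function $f$ vanishes on $S$ and equals one outside at most $4N|S|$ vertices. Therefore

$$f^\top Qf\le\frac{C|S|}{\log N}-2\Big(1-\frac{4|S|}N\Big).$$

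This is negative when $|S|\le c\log N$, for a small absolute constant $c>0$. So $k_1(Q)\ge c\log N$. The direct sum of $r$ copies has $k_1\ge cr\log N$, and (2) gives $k_s\ge k_1/s$. □

### 4.4 Consequences

**Corollary 1 (Minimal rank and converse interlacing).** *Let $Q$ be a Z-matrix with a $K_h$-minor-free graph and eigenvalues $\lambda_1\le\dots\le\lambda_n$.*

*(a) If $r=r(Q)\ge1$, then $Q$ is convexified by exactly $r$ atoms, all supported in one set of $O_h(r\log(1+n/r))$ coordinates.*

*(b) For each $1\le r<n$, there is a set $S$ of $O_h(r\log(1+n/r))$ coordinates such that $x^\top Qx\ge\lambda_{r+1}\|x\|^2$ whenever $x$ vanishes on $S$.*

*Proof.* For (a), take $S$ from Theorem 2 with $s=1$. The Schur complement of $Q[V\setminus S]$ has exactly $r$ nonpositive eigenvalues. Use the corresponding eigenvectors, extended by zero, with large weights.

For (b), apply Theorem 2 with $s=1$ to $Q-(\lambda_{r+1}-\varepsilon)I$, which has at most $r$ nonpositive eigenvalues. Some set $S$ recurs along a sequence $\varepsilon\downarrow0$. □

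**Corollary 2 (Useful atoms need not have negative curvature).** *Let $L$ be a weighted Laplacian of a connected planar graph on $n\ge2$ vertices, and let $Q=L-\frac12\lambda_2(L)I$. Then $Q$ is indefinite and is convexified by one atom with $O(\log n)$ nonzeros. However, $a^\top Qa\ge0$ for every $a$ with at most $n/2$ nonzeros.*

*Proof.* The first claim is Corollary 1(a) with $r=1$. For the second, Cauchy–Schwarz gives

$$a^\top La\ge\lambda_2(L)\Big(\|a\|^2-\frac{(\mathbf 1^\top a)^2}n\Big)\ge\frac12\lambda_2(L)\|a\|^2.\qquad\square$$

The update in [2, Section 3.3] discards sparsified candidates with nonnegative Rayleigh quotient. On these Hessians it inserts no atom under any support cap up to $n/2$, and relies entirely on the scalar shift.

### 4.5 Computing coordinate atoms

For $s=1$, the potential (12) is the concave function $\log\det B(D)$. Successive linearization, known as the log-det heuristic [10], then suffices in place of global minimization.

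**Proposition 1 (Log-determinant iteration).** *Let $Q$ be a Z-matrix of order $n$ with a connected $K_h$-minor-free graph and $r\ge1$ negative eigenvalues, and let $\rho>0$. Starting from $D_0=\|Q\|I$, solve the semidefinite programs*

$$D_{i+1}\in\arg\min_{D\in\mathcal D}\operatorname{tr}\big(B(D_i)^{-1}D\big)$$

*until a step lowers $\log\det B$ by at most $1/8$. This takes at most $1+8n\log(1+4\|Q\|/\rho)$ exact solves. From the last iterate, the greedy rule of Lemma 6 selects a set $S$ with*

$$|S|\le\lceil24\Lambda r\log(1+n/r)\rceil,\qquad (Q+\rho I)[V\setminus S]\succ0.$$

*Proof.* The count follows from $B(D_0)\preceq(4\|Q\|+\rho)I$ and $B(D)\succeq\rho I$ on $\mathcal D$.

Let $D,D'$ be the last two iterates, with matrices $B,B'$, and let $\xi_i$ be the eigenvalues of $B^{-1}B'$. Optimality of $D'$ gives $\sum_i(\xi_i-1)\le0$. The stopping rule then gives $\sum_i(\xi_i-1-\log\xi_i)\le1/8$. All terms are nonnegative, so every $\xi_i$ lies in $[1/2,2]$.

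Apply Lemma 5 to the linear objective minimized by $D'$. It gives $m=\operatorname{tr}(B^{-1}D')$ and

$$g_{vv}\ge\frac{(B'^{-1})_{vv}}{y_v^2}\ge\frac{(B^{-1})_{vv}}{2y_v^2}\ge\frac12.$$

By Theorem 1, $\operatorname{tr}(D'B'^{-1})\le2m\le4\Lambda r\log(1+n/r)$. Now apply Lemma 6 to $B'$, with $H_0=D'$ written as a sum of coordinate atoms and $t=3$. □

The safeguard also gives explicit weights. Let $P_S$ be the coordinate projector onto $S$, and put

$$M=\big(\|Q\|+\|Q\|^2/\rho\big)P_S+3\rho I.$$

Young's inequality for the cross term between $S$ and its complement gives $Q+M\succeq\rho I$. This metric therefore satisfies condition (C2) of the convergence theory in [2].

## 5 Hessians with arbitrary signs

### 5.1 Elimination and triangular grids

The first lemma is the standard elimination argument; compare [16].

**Lemma 7 (Treewidth).** *If the graph of $Q$ has treewidth at most $\tau$, then $k_s(Q)\le r(Q)\lceil(\tau+1)/s\rceil$.*

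*Proof.* Choose a small $\varepsilon>0$ such that $Q-\varepsilon I$ has $r(Q)$ negative eigenvalues and no vanishing principal minor. The graph has a chordal supergraph with cliques of size at most $\tau+1$. A perfect elimination ordering gives $Q-\varepsilon I=\sum_i\sigma_il_il_i^\top$, with every $l_i$ being $(\tau+1)$-sparse. Exactly $r(Q)$ pivots $\sigma_i$ are negative. Cancel those terms and apply (2). □

The lower bound uses the triangular-grid operator of Colin de Verdière [8]. We prove the property that we need.

**Lemma 8 (Triangular grids).** *For every integer $p\ge1$, there is a matrix $A_p\succeq0$ of order $p(p+1)/2$ with a planar graph and a $p$-dimensional kernel. Every quadratic form on that kernel is the restriction of a diagonal form.*

*Proof.* Index the coordinates by the monomials of degree $p-1$ in $z_1,z_2,z_3$. Define

$$x^\top A_px=\sum_{\deg\mathfrak m=p-2}(x_{z_1\mathfrak m}+x_{z_2\mathfrak m}+x_{z_3\mathfrak m})^2.$$

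The graph is a triangular grid. View $x$ as a linear functional on ternary forms of degree $p-1$. It lies in $\ker A_p$ exactly when it annihilates the multiples of $z_1+z_2+z_3$. Substituting $z_3=-z_1-z_2$ identifies the kernel with the dual of the space $F$ of binary forms of degree $p-1$. This space has dimension $p$.

Quadratic forms on $F^*$ are symmetric tensors in $F\otimes F$, a space of dimension $p(p+1)/2$. The form $x_{\mathfrak m}^2$ corresponds to

$$\mathfrak m(z)\,\mathfrak m(z')=\mathfrak m(z_1z_1',\,z_2z_2',\,z_3z_3').$$

The three products on the right are an invertible linear transform of the coefficients of $(z_1\lambda+z_2)(z_1'\lambda+z_2')$. These coefficient vectors cover an open subset of $\mathbb R^3$, so the products are algebraically independent. The $p(p+1)/2$ forms $x_{\mathfrak m}^2$ are thus linearly independent, and form a basis. □

### 5.2 The rank–support trade-off

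**Theorem 3 (Arbitrary signs).** *For all integers $1\le r\le n$ and $s\ge1$,*

$$\max_{Q\in\mathcal Q_h(n,r)}k_s(Q)\ \asymp_h\ r+\frac{\sqrt{rn\min\{r,s\}}}s.$$

*The lower bound holds for matrices with planar graphs.*

*Proof of the upper bound.* If $s\ge r$, then (G3) and Lemma 7 give $O_h(r+r\sqrt n/s)$ atoms.

If $s<r$, apply (G3) with $p=ns/r$. Use one coordinate atom for each of the $O_h(\sqrt{rn/s})$ removed vertices. The remaining principal submatrix has at most $r$ nonpositive eigenvalues and treewidth $O_h(\sqrt p)$. By Lemma 7 it needs $O_h(r+r\sqrt p/s)=O_h(r+\sqrt{rn/s})$ further atoms. Lemma 1 combines the two families. □

*Proof of the lower bound.* Put $t=\min\{r,s\}$, $j=\lfloor r/t\rfloor$ and $p=\lfloor\sqrt{n/j}\rfloor$. Then $r/2\le jt\le r$ and $p\ge\frac12\sqrt{nt/r}$, so

$$\frac{jtp}{s+t}\ge\frac{\sqrt{rnt}}{8s}. \tag{16}$$

The matrix $-I_r$ gives the lower bound $r$. If $p<t$, this already exceeds the left side of (16). So assume $p\ge t$, and let $k$ be the largest integer with $k(s+t)<jtp$. We construct a planar matrix in $\mathcal Q_h(n,r)$ with $k_s>k$.

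Let $A$ be the direct sum of $j$ copies of $A_p$. Its order is at most $n$, and its kernel is $\mathcal N=\mathcal N_1\oplus\dots\oplus\mathcal N_j$. Consider the subspaces of $\mathcal N$ spanned by the orthogonal projections of at most $k$ vectors that are $s$-sparse. Identify subspaces with their orthogonal projectors, and let $\mathcal W$ be the closure of this family.

Semialgebraic maps and closure do not increase dimension [6, Section 2.8]. Hence $\mathcal W$ is a compact semialgebraic set of dimension at most $ks$. Each $W\in\mathcal W$ has $\dim W\le k$.

Now consider families of vectors $u_{il}\in\mathcal N_i$, with $i\le j$ and $l\le t$. They form a space of dimension $jtp$. The families contained in a fixed $W$ form a space of dimension

$$t\sum_i\dim(W\cap\mathcal N_i)\le tk.$$

The families contained in some $W\in\mathcal W$ therefore form a semialgebraic set of dimension at most $k(s+t)<jtp$. Choose a linearly independent family outside this set, and put $U=\sum_{i,l}u_{il}u_{il}^\top$.

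For each $W\in\mathcal W$, the maximum of $x^\top Ux$ over the unit ball of $\mathcal N\cap W^\perp$ is positive. It depends continuously on $W$, so it exceeds some fixed $\varepsilon>0$. Consequently the form

$$\varepsilon\|x\|^2-x^\top Ux\qquad(x\in\mathcal N)$$

takes a negative value on every $\mathcal N\cap W^\perp$. This form splits over the blocks $\mathcal N_i$. By Lemma 8, it is the restriction of a diagonal matrix $\Delta$.

Set $Q=\Delta+\beta A$. The form $\Delta$ is positive definite on $\ker A\cap\ker U$. By Finsler's lemma, $Q$ is positive definite on $\ker U$ for large $\beta$, so $r(Q)\le jt\le r$. On the other hand, the common orthogonal complement of any $k$ vectors that are $s$-sparse contains some $\mathcal N\cap W^\perp$, where $Q$ takes a negative value. Lemma 1 gives $k_s(Q)>k$, and (16) finishes the proof. □

## 6 Discussion

The logarithmic bound needs both of its hypotheses. Theorem 3 shows that the sign condition cannot be dropped. Minor exclusion cannot be replaced by bounded degree either. Let $L$ be the unit Laplacian of a connected graph of maximum degree $\Delta$, and let $Q=L-\frac12\lambda_2(L)I$, so that $r(Q)=1$. Testing with the indicator vector of $V\setminus S$ gives

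$$k_1(Q)\ge\frac{\lambda_2(L)\,n}{2\Delta+\lambda_2(L)}.$$

This has order $n$ on expanders and order $n^{1/3}$ on three-dimensional grids.

The results concern the size of the KKT border. They do not show that a sparse correction reduces the number of DC iterations, and large weights on a few coordinates may slow the outer method. The constants are large, and no numerical experiments are reported. Proposition 1 counts exact semidefinite solves and is not a bit-complexity statement. For general $s$, Theorem 2 is an existence result, because the potential (12) is minimized globally.

We also leave open whether exactly $r$ atoms of logarithmic support always suffice for minor-free Z-matrices. Corollary 1 gives this for bounded $r$.

## 7 Conclusion

For Hessians whose graph excludes a fixed minor, the worst-case number of $s$-sparse atoms needed for convexification is determined up to constants, for all $n$, $r$ and $s$. With nonpositive off-diagonal entries, the rank requirement can be met within a constant factor by atoms of logarithmic support. With arbitrary signs, a single negative eigenvalue can require a border with order $\sqrt n$ nonzeros. Sparse atoms that convexify need not be directions of negative curvature, so a selection rule restricted to such directions can miss them.
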